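\documentclass[11pt,leqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hb}{\widehat b}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\unit}{unit}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

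\title{A Gram--Schmidt proof of risk estimation\\
for iterative algorithms in linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Bellec and Tan on linear
regression with Gaussian design and $p\asymp n$: the generalization error of
each iterate of a Lipschitz first-order algorithm is estimated at rate
$n^{-1/2}$ by the mean square of a data-driven combination of past residuals.
The proof applies the Gram--Schmidt process to the errors and to the
residuals. Each step reveals a fresh Gaussian vector, and Stein's formula in
that vector shows that the errors and the weighted residuals have nearly the
same triangular factor. The argument is non-asymptotic, requires no
non-degeneracy of the iterates, and gives the bound in $L^2$ rather than
$L^1$. It also recovers the asymptotic normality of the debiased iterates,
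with an explicit rate.
\end{abstract}

\section{Introduction}
Suppose that $y\in\R^n$ and $X\in\R^{n\times p}$ are observed from the linear
model
\begin{equation}\label{eq:model}
  y=Xb^*+\varepsilon,
\end{equation}
where the rows of $X$ are i.i.d.\ $\Nor(0,\Sigma)$ and the noise is Gaussian
with variance $\sigma^2$. The dimension $p$ may be of the same order as $n$.
In this regime the training error of an estimate of $b^*$ can differ from its
test error by a constant.

\subsection{Iterative algorithms}
Gradient descent, proximal gradient descent and their accelerated versions are
all recursions of the form
\begin{equation}\label{eq:iter}
  \hb^{t}=g_t(\hb^{t-1},\dots,\hb^1,\;v^{t-1},\dots,v^1),
  \qquad v^s=\tfrac1nX^\top(y-X\hb^s).
\end{equation}
To decide when to stop, one needs to estimate the generalization error
$r_t=\sigma^2+\|\Sigma^{1/2}(\hb^t-b^*)\|^2$. \citet{BT} constructed weights
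$\hat w_{t,s}$, computable without $\Sigma$ or $\sigma$, and proved that
\begin{equation}\label{eq:rhat}
  \hat r_t=\frac1n\Big\|\sum_{s\le t}\hat w_{t,s}(y-X\hb^s)\Big\|^2
\end{equation}
estimates $r_t$ at rate $n^{-1/2}$.

Their proof differentiates the trajectory with respect to every entry of $X$
and $\varepsilon$. This produces a second, $\Sigma$-dependent system of
weights, and two approximate matrix equations are then established. The first
comes from a matrix Stein inequality of \citet{TRB}. The second comes from a
chi-square type inequality whose proof takes several pages. The auxiliary
weights are finally eliminated between the two equations.

\subsection{Contributions}
We ask whether the weights in \eqref{eq:rhat} can be justified directly. Our
contributions are the following.
\begin{itemize}
\item[i)] We prove the risk estimation theorem under its original assumptions
(Theorem~\ref{thm:main}). The auxiliary weights, both matrix inequalities and
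the elimination step are not needed. They are replaced by an elementary
conditioning lemma and by the formula for the variance of
$\xi^\top\psi(\xi)-\operatorname{div}\psi(\xi)$ for a single Gaussian vector
$\xi$.
\item[ii)] The proof compares the triangular factors of two Gram matrices
rather than the Gram matrices themselves (Proposition~\ref{prop:key}). No Gram
matrix is inverted, so collinear or nearly collinear iterates cause no
difficulty.
\item[iii)] The same comparison yields the normality of the debiased iterates,
now with a rate (Theorem~\ref{thm:debias}). This part is not used in the proof
of Theorem~\ref{thm:main}.
\end{itemize}

\subsection{Related literature}
The estimators, and the two theorems up to the refinements just mentioned, are
due to \citet{BT}. We also follow their preliminary steps, which are reproved
below: appending the noise to the whitened design, solving a triangular system
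for the derivatives, bounding norms by powers of the norm of the design, and
controlling the variance of $r_t$ by the Poincar\'e inequality.
\citet{TB24,TB26} treat stochastic gradient and primal--dual algorithms. These
works also pass through $\Sigma$-dependent weights, and the second obtains the
rate $n^{-1/4}$ for its covariance-free estimator. \citet{HX} derive related
estimators from state evolution, for separable updates and designs with
independent entries.

Conditioning a Gaussian matrix on the products already computed by an
algorithm is the technique of \citet{Bolt} and \citet{BM} for Approximate
Message Passing; see \citet{BMN} for non-separable updates. In that literature
Stein's lemma is the usual way to identify the Onsager correction.
Gram--Schmidt versions of the technique appear in \citet{LW22,LW24} and
\citet{Reeves}, and Lemma~\ref{lem:cond} below is a special case of this known
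device. The closest of these works is \citet{Reeves}, which couples
non-separable Lipschitz recursions with their state evolution at a
dimension-free distance. Its correction coefficients are deterministic, and
its constants depend on the extreme eigenvalues of the state evolution
covariance. Theorem~\ref{thm:main} concerns random weights and allows no such
dependence. The step that appears to be new is to apply the second-order Stein
formula \citep{Stein,BZ} along each Gram--Schmidt direction of the actual
trajectory. This produces the observed weights at once, with no comparison
process.

\subsection{Notation}
We write $[T]=\{1,\dots,T\}$, $e_t$ for a canonical basis vector and
$\mathbb I$ for an indicator. The Euclidean, operator and Frobenius norms are
$\|\cdot\|$, $\opn{\cdot}$ and $\fn{\cdot}$, and $\preceq$ is the semidefinite
order. We set $\unit(x)=x/\|x\|$ for $x\ne0$ and $\unit(0)=0$. The
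2-Wasserstein distance is $\mathsf W_2$. The letter $C$ stands for a constant
that depends only on the parameters $(\zeta,T,\gamma,\kappa)$ introduced below
and may change at each occurrence.

\section{Main results}
Fix the number $T$ of iterations. The assumptions and definitions of this
section are those of \citet{BT}.

\subsection{Lipschitz updates and the chain rule}
\begin{assumption}\label{as:lip}
We have $\hb^1=0$, and each $g_t$ in \eqref{eq:iter} is a deterministic
$\zeta$-Lipschitz map that vanishes at the origin.
\end{assumption}

For $s<t$, let $J_{t,s}$ and $D_{t,s}$ be the $p\times p$ Jacobians of $g_t$
with respect to $\hb^s$ and $v^s$, evaluated along the trajectory. The iterates
are locally Lipschitz in the data, hence almost surely differentiable. Where
$g_t$ itself is not differentiable, the Jacobians are taken in the modified
sense of \citet[Corollary~3.2]{ADM}, as in \citet[Section~2.2]{BT}, so that
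the chain rule holds. We use only that these blocks are measurable and that,
almost surely,
\begin{equation}\label{eq:chain}
  \opn{J_{t,s}}\le\zeta,\qquad \opn{D_{t,s}}\le\zeta,\qquad
  \dot b^t=\sum_{s<t}\big(J_{t,s}\dot b^s+D_{t,s}\dot v^s\big),
\end{equation}
where $\dot b^s,\dot v^s$ are the derivatives of $\hb^s,v^s$ along any
perturbation of the data.

\subsection{Memory matrix}
Let $\cJ,\cD\in\R^{pT\times pT}$ have blocks $J_{t,s},D_{t,s}$ for $s<t$ and
zero blocks for $s\ge t$. Let $B_{t,s}$ be the $p\times p$ blocks of
\begin{equation}\label{eq:B}
  B=\Big(I_{pT}-\cJ+\cD\big(I_T\otimes\tfrac1nX^\top X\big)\Big)^{-1}\cD .
\end{equation}

\begin{definition}
The memory matrix $\widehat A\in\R^{T\times T}$ and the weights
$W=(\hat w_{t,s})$ are given by
\begin{equation}\label{eq:A}
  \widehat A_{t,s}=\tfrac1n\Tr(XB_{t,s}X^\top),\qquad
  L=I_T-\widehat A/n,\qquad W=L^{-1}.
\end{equation}
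\end{definition}
The matrices inverted in \eqref{eq:B} and \eqref{eq:A} are lower triangular
with unit diagonal, so the inverses always exist.

\subsection{Probabilistic assumptions}
\begin{assumption}\label{as:design}
The rows of $X$ are i.i.d.\ $\Nor(0,\Sigma)$, where
$0<\lambda_{\min}(\Sigma)\le1\le\lambda_{\max}(\Sigma)
\le\kappa\lambda_{\min}(\Sigma)$.
\end{assumption}
\begin{assumption}\label{as:noise}
We have $\varepsilon=\sigma z$, where $z\sim\Nor(0,I_n)$ is independent of $X$.
\end{assumption}
\begin{assumption}\label{as:regime}
We have $p\le\gamma n$.
\end{assumption}

\subsection{Estimation of the generalization error}\label{sec:risk}
Let $d=p+1$. Define the augmented errors and the normalized residuals
\begin{equation}\label{eq:uf}
  u_t=\begin{pmatrix}\Sigma^{1/2}(b^*-\hb^t)\\ \sigma\end{pmatrix}\in\R^d,
  \qquad f_t=\frac{y-X\hb^t}{\sqrt n}\in\R^n,
\end{equation}
and put $U=[u_1,\dots,u_T]$ and $F=[f_1,\dots,f_T]$. The target and its
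estimator are
\[
  R=U^\top U,\qquad \widehat R=WF^\top FW^\top .
\]
Their entries are $r_{tt'}=\sigma^2+(\hb^t-b^*)^\top\Sigma(\hb^{t'}-b^*)$ and
$\hat r_{tt'}=(\sum_s\hat w_{t,s}f_s)^\top(\sum_s\hat w_{t',s}f_s)$. In
particular $r_{tt}=r_t$ and $\hat r_{tt}=\hat r_t$.

\begin{theorem}[Proved in Appendix~\ref{app:main}]\label{thm:main}
Under Assumptions~\ref{as:lip}--\ref{as:regime}, for all $t,t'\in[T]$,
\[
  \E\big[(\hat r_{tt'}-r_{tt'})^2\big]^{1/2}+\var(r_{tt'})^{1/2}
  \le\frac{C(\zeta,T,\gamma,\kappa)}{\sqrt n}\,\var(y_1),
\]
where $\var(y_1)=\|\Sigma^{1/2}b^*\|^2+\sigma^2$.
\end{theorem}

This contains Theorems~2.1 and~2.2 of \citet{BT}, in which the first term is
$\E|\hat r_{tt'}-r_{tt'}|$. The idea of the proof is as follows. The
Gram--Schmidt process gives factorizations $U=\Phi S$ and
$FW^\top=Q\widehat S$ with $R=S^\top S$ and
$\widehat R=\widehat S^\top\widehat S$. The $s$-th column of $Q$ is the
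normalization of a conditionally Gaussian vector $h_s$ of length close to one.
By Stein's formula, $h_s^\top f_t$ is close to $1/n$ times the divergence of
$f_t$ with respect to $h_s$. By the chain rule, that quantity is close to the
$(s,t)$ entry of $SL^\top$. Hence $Q^\top F$ is close to $SL^\top$, which says
that $\widehat S$ is close to $S$.

\begin{remark}[Early stopping]
If $\hat t$ minimizes $\hat r_t$ over $[T]$, then
$r_{\hat t}-\min_sr_s\le2\sum_s|\hat r_s-r_s|$. By Markov's inequality,
$r_{\hat t}\le\min_sr_s+\var(y_1)n^{c-1/2}$ with probability at least
$1-Cn^{-c}$, for any $c\in(0,1/2)$. This is Corollary~2.3 of \citet{BT}.
\end{remark}

\subsection{Debiased iterates}
The same weights define the debiased estimate of the $j$-th coefficient,
\[
  \hb_j^{t,\mathrm{debias}}
  =\hb^t_j+\frac1n\sum_{s\le t}\hat w_{t,s}(y-X\hb^s)^\top X\Sigma^{-1}e_j .
\]

\begin{theorem}[Proved in Appendix~\ref{app:debias}]\label{thm:debias}
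Under Assumptions~\ref{as:lip}--\ref{as:regime}, there are random vectors
$\omega_1,\dots,\omega_p\in\R^T$, on an extension of the probability space,
such that
\begin{equation}\label{eq:W2}
  \max_{j\in[p]}\mathsf W_2\big(\mathsf{Law}(\omega_j),\Nor(0,\E R)\big)
  \le Cn^{-1/6}\var(y_1)^{1/2}
\end{equation}
and, for every $t\in[T]$,
\begin{equation}\label{eq:sum}
  \sum_{j=1}^p\E\bigg[\Big(
  \frac{\sqrt n\,(\hb_j^{t,\mathrm{debias}}-b_j^*)}{\|\Sigma^{-1/2}e_j\|}
  -\omega_{jt}\Big)^2\bigg]\le C\var(y_1).
\end{equation}
\end{theorem}
This contains Theorem~2.4 of \citet{BT}, where the left side of \eqref{eq:W2}
is shown to tend to zero when $\var(y_1)$ stays bounded.

\section{Discussion}
The proof gives the memory matrix a geometric meaning: up to an error of order
$n^{-1/2}$, multiplication by $L^\top$ turns the triangular factor of the
errors into that of the residuals. The square loss is used in an essential
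way, because the vectors that the algorithm multiplies by $X^\top$ are the
residuals themselves. This is why the fresh Gaussian vectors $h_s$ span the
residuals. The Gaussian design is also essential to the argument. We have not
tried to improve the dependence of the constants on $T$, and we do not claim
that the exponent in \eqref{eq:W2} is sharp.

\appendix

\section{Preliminaries}

\subsection{Change of variables}
If $\var(y_1)=0$, then $b^*$, the iterates and the residuals all vanish and
there is nothing to prove. Otherwise put $c=\var(y_1)^{1/2}$ and replace
$(b^*,\sigma,g_t)$ by $(b^*/c,\sigma/c,g_t(c\,\cdot)/c)$. This divides the
iterates and residuals by $c$ and does not change $\zeta$, the Jacobians or
$W$. We therefore assume $\var(y_1)=\|u_1\|^2=1$. Define
\[
  Z=\frac1{\sqrt n}\big[X\Sigma^{-1/2},\,z\big]\in\R^{n\times d},\qquad
  G=\begin{pmatrix}\Sigma^{1/2}\\0\end{pmatrix}\in\R^{d\times p}.
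\]
The entries of $Z$ are i.i.d.\ $\Nor(0,1/n)$, we have $\opn{G}^2\le\kappa$, and
\begin{equation}\label{eq:rec}
  X=\sqrt n\,ZG,\qquad u_t=u_1-G\hb^t,\qquad f_t=Zu_t,\qquad
  v^t=G^\top Z^\top f_t .
\end{equation}
We regard $u_t$ and $f_t$ as functions of $Z$. By \eqref{eq:iter} and
\eqref{eq:rec}, $u_t$ is a deterministic function of $(Z^\top f_s)_{s<t}$.

\subsection{Three Gaussian facts}
The first fact is the tail bound \citep[Theorem~II.13]{DS}
\begin{equation}\label{eq:tail}
  \mathbb P\big(\opn{Z}>1+\sqrt{d/n}+x\big)\le e^{-nx^2/2},\qquad x>0 .
\end{equation}
For the other two, call a function \emph{regular} if its Lipschitz constant on
the centered ball of radius $\rho$ is bounded by a polynomial in $\rho$. Let
$\xi\sim\Nor(0,I_m)$, and let $\psi_0:\R^m\to\R$ and $\psi:\R^m\to\R^m$ be
regular. The Poincar\'e inequality \citep[Theorem~3.20]{BLM} and the
second-order Stein formula \citep{BZ} state that
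\begin{align}
  \var(\psi_0(\xi))&\le\E\|\nabla\psi_0(\xi)\|^2,\label{eq:poincare}\\
  \E\big[(\xi^\top\psi(\xi)-\Tr\nabla\psi(\xi))^2\big]
  &=\E\big[\|\psi(\xi)\|^2+\Tr\big((\nabla\psi(\xi))^2\big)\big].
  \label{eq:sos}
\end{align}
Both pass from smooth to regular functions by mollification. Formula
\eqref{eq:sos} is just two integrations by parts, since
$\delta(\psi)=\xi^\top\psi-\Tr\nabla\psi$ satisfies
$\E[\delta(\psi)\psi_0]=\E[\psi^\top\nabla\psi_0]$ and
$\partial_i\delta(\psi)=\psi_i+\delta(\partial_i\psi)$.

We use \eqref{eq:sos} in the following form. Let $\Pi$ be an orthogonal
projector in $\R^n$, let $h\sim\Nor(0,\Pi/n)$, and let $f:\R^n\to\R^n$ be
regular and almost surely differentiable at $h$, with Jacobian $N$ there. Then
\begin{equation}\label{eq:stein}
  \E\Big[\Big(h^\top f(h)-\frac1n\Tr(\Pi N)\Big)^2\Big]
  \le\frac1n\E\big[\|f(h)\|^2+\opn{N}^2\big].
\end{equation}
To see this, write $\Pi=OO^\top$ with $O^\top O=I_m$, and take
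$h=O\xi/\sqrt n$ and $\psi(\xi)=O^\top f(O\xi/\sqrt n)/\sqrt n$. Then
$\nabla\psi=O^\top NO/n$, and $\Tr((\nabla\psi)^2)\le\opn{N}^2/n$ because
$m\le n$.

\subsection{Negligible terms}
The symbol $\Lambda$ denotes any quantity of the form $C(1+\opn{Z})^C$, and may
change at each occurrence. By \eqref{eq:tail} and $d/n\le\gamma+1$, we have
$\E\Lambda\le C$. For random matrices, write
\[
  Y\approx Y'\quad\text{if}\quad
  \fn{Y-Y'}\le\Lambda\ \text{ a.s.}\quad\text{and}\quad
  \E\fn{Y-Y'}^2\le C/n .
\]
On $\Omega=\{\opn{Z}\le2+\sqrt{\gamma+1}\}$ we have $\Lambda\le C$, while
$\E[\Lambda\,\mathbb I(\Omega^c)]\le Ce^{-n/4}$ by \eqref{eq:tail} and the
Cauchy--Schwarz inequality. Splitting over $\Omega$ and $\Omega^c$ gives
\begin{equation}\label{eq:mult}
  Y\approx Y'\quad\Longrightarrow\quad
  \E\big[\Lambda\fn{Y-Y'}^2\big]\le C/n .
\end{equation}
Thus a relation $\approx$ may be multiplied on either side by any random matrix
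of operator norm at most $\Lambda$, with no independence required. A bounded
number of such relations may also be added or chained.

\section{Norm bounds and derivative formula}

\begin{lemma}[Norm bounds]\label{lem:norm}
The norms $\fn{U}$, $\fn{F}$, $\opn{B}$, $\opn{L}$ and $\opn{W}$ are at most
$\Lambda$. On $\{\opn{Z}\le\rho\}$, the maps $Z\mapsto u_t$ and $Z\mapsto f_t$
are $C(1+\rho)^C$-Lipschitz for the Frobenius norm.
\end{lemma}
\begin{proof}
We have $\|\hb^t\|\le\zeta\sum_{s<t}(\|\hb^s\|+\|v^s\|)$ and
$v^s=G^\top Z^\top Z(u_1-G\hb^s)$. By induction $\|\hb^t\|\le\Lambda$, which
bounds $U$ and $F$. If $\Delta$ denotes the difference between the values at
two matrices of operator norm at most $\rho$, then
\[
  \|\Delta\hb^t\|\le\zeta\sum_{s<t}\big(\|\Delta\hb^s\|+\|\Delta v^s\|\big),
  \qquad
  \|\Delta v^s\|\le2\sqrt\kappa\,\rho\,\|u_s\|\,\fn{\Delta Z}
  +\kappa\rho^2\|\Delta\hb^s\| .
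\]
A second induction and \eqref{eq:rec} give the Lipschitz bounds.

The matrices $\cJ-\cD(I_T\otimes X^\top X/n)$ and $\widehat A/n$ have vanishing
$T$-th powers, so the inverses in \eqref{eq:B} and \eqref{eq:A} are geometric
sums of $T$ terms. The first matrix has operator norm at most $\Lambda$ by
\eqref{eq:chain}, which bounds $B$. Then
$|\widehat A_{t,s}|/n\le\opn{ZGB_{t,s}G^\top Z^\top}\le\Lambda$, which bounds
$L$ and $W$.
\end{proof}

\begin{lemma}[Rank-one perturbations]\label{lem:der}
Almost surely, the following holds for all $t\in[T]$ and all $a\in\R^d$ with
$\|a\|\le1$. The map $x\mapsto f_t(Z+xa^\top)$ from $\R^n$ to $\R^n$ is
differentiable at $0$, and its Jacobian $N_t(a)$ satisfies
\[
  \opn{N_t(a)}\le\Lambda,\qquad
  \Big|\frac1n\Tr N_t(a)-a^\top UL^\top e_t\Big|\le\frac\Lambda n .
\]
\end{lemma}
\begin{proof}
Work at a point $Z$ where the iterates are differentiable and \eqref{eq:chain}
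holds. Differentiating \eqref{eq:rec} in a direction $\dot Z$ gives
\[
  \dot v^s=G^\top\big(Z^\top\dot Zu_s+\dot Z^\top f_s\big)
  -\tfrac1nX^\top X\,\dot b^s .
\]
Substitute this in \eqref{eq:chain}. By \eqref{eq:B}, the solution of the
resulting linear system is
$\dot b^t=\sum_sB_{t,s}G^\top(Z^\top\dot Zu_s+\dot Z^\top f_s)$. Now take
$\dot Z=xa^\top$ in $\dot f_t=\dot Zu_t-ZG\dot b^t$. With
$\Gamma_{t,s}=GB_{t,s}G^\top$, we obtain
\[
  N_t(a)=(a^\top u_t)I_n-\sum_s(a^\top u_s)\,Z\Gamma_{t,s}Z^\top
  -\sum_sZ\Gamma_{t,s}\,af_s^\top .
\]
Every term has operator norm at most $\Lambda$. Since
$\Tr(Z\Gamma_{t,s}Z^\top)=\widehat A_{t,s}$, the first two terms together have
trace $n\sum_sL_{t,s}\,a^\top u_s=n\,a^\top UL^\top e_t$. The last sum has rank
at most $T$, so its trace is at most $\Lambda$ in absolute value.
\end{proof}

\section{Gaussian conditioning}
For $s\in[T+1]$, let $\Phi_s^\perp$ and $Q_s^\perp$ be the orthogonal
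projectors onto $\{u_1,\dots,u_{s-1}\}^\perp\subset\R^d$ and
$\{f_1,\dots,f_{s-1}\}^\perp\subset\R^n$. For $s\in[T]$, the Gram--Schmidt
vectors are
\[
  \phi_s=\unit(\Phi_s^\perp u_s),\qquad q_s=\unit(Q_s^\perp f_s).
\]
They may be zero. In all cases
$\Phi_s^\perp=\phi_s\phi_s^\top+\Phi_{s+1}^\perp$ and
$Q_s^\perp=q_sq_s^\top+Q_{s+1}^\perp$.

Let $Z_s=Q_s^\perp Z$. For $l<s$ we have $Z_su_l=Q_s^\perp f_l=0$, so
$Z_s=Z_s\Phi_s^\perp$. Define
\[
  h_s=Z_s\phi_s,\qquad Z_s'=Z_s\Phi_{s+1}^\perp,\qquad k_s=(Z_s')^\top q_s .
\]
Both $h_s$ and $k_s$ have norm at most $\opn{Z}$. Since
$Q_s^\perp f_s=Z_s\Phi_s^\perp u_s=\|\Phi_s^\perp u_s\|\,h_s$, and since
$h_s=0$ when $\Phi_s^\perp u_s=0$, we have
\begin{equation}\label{eq:qh}
  q_s=\unit(h_s).
\end{equation}
Splitting the two projectors gives
\begin{equation}\label{eq:split}
  Z_s=h_s\phi_s^\top+Z_s',\qquad Z_s'=q_sk_s^\top+Z_{s+1}.
\end{equation}
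Let $\cF_s$ be the $\sigma$-field generated by $(h_l,k_l)_{l<s}$, and let
$\widetilde Z$ be an independent copy of $Z$.

\begin{lemma}\label{lem:cond}
For every $s\in[T]$:
\begin{itemize}
\item[\rm(i)] $Z-Z_s$, $u_1,\dots,u_s$ and $f_1,\dots,f_{s-1}$ are
$\cF_s$-measurable, and given $\cF_s$ the matrix $Z_s$ has the law of
$Q_s^\perp\widetilde Z\Phi_s^\perp$;
\item[\rm(ii)] given $\cF_s$ and $Z-h_s\phi_s^\top$, we have
$h_s\sim\Nor(0,\|\phi_s\|^2Q_s^\perp/n)$;
\item[\rm(iii)] given $\cF_s$ and $h_s$, we have
$k_s\sim\Nor(0,\|q_s\|^2\Phi_{s+1}^\perp/n)$.
\end{itemize}
\end{lemma}
\begin{proof}
Statement (i) holds for $s=1$, because $Z_1=Z$ and $u_1$ is deterministic.
Assume it holds for $s$ and condition on $\cF_s$. This fixes $\phi_s$,
$Q_s^\perp$ and $\Phi_{s+1}^\perp$, and
\[
  (h_s,Z_s')\quad\text{has the law of}\quad
  (Q_s^\perp\widetilde Z\phi_s,\;Q_s^\perp\widetilde Z\Phi_{s+1}^\perp).
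\]
The two components are independent because $\Phi_{s+1}^\perp\phi_s=0$. As
$Z-h_s\phi_s^\top=(Z-Z_s)+Z_s'$, this proves (ii).

Condition further on $h_s$. This does not change the law of $Z_s'$, and by
\eqref{eq:qh} it fixes $q_s$ and $Q_{s+1}^\perp$. Hence
\[
  (k_s,Z_{s+1})=\big((Z_s')^\top q_s,\;Q_{s+1}^\perp Z_s'\big)
  \quad\text{has the law of}\quad
  (\Phi_{s+1}^\perp\widetilde Z^\top q_s,\;
   Q_{s+1}^\perp\widetilde Z\Phi_{s+1}^\perp).
\]
These two components are independent because $Q_{s+1}^\perp q_s=0$. This proves
(iii) and the conditional law in (i) for $s+1$.

Finally, $Z-Z_{s+1}$ is $\cF_{s+1}$-measurable by \eqref{eq:split}. So are
$f_s=(Z-Z_{s+1})u_s$ and $Z^\top f_l=(Z-Z_{s+1})^\top f_l$ for $l\le s$, and
therefore so is $u_{s+1}$ when $s<T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\Phi$, $Q$ and $H$ be the matrices with columns $\phi_s$, $q_s$ and $h_s$,
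$s\in[T]$, and set
\[
  S=\Phi^\top U,\qquad \widehat S=Q^\top FW^\top .
\]

\begin{proposition}\label{prop:key}
We have $Q\approx H$ and $H^\top F\approx SL^\top$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:key}, Lemma~\ref{lem:norm} and $W=L^{-1}$,
\begin{equation}\label{eq:factors}
  \widehat S=Q^\top FW^\top\approx H^\top FW^\top\approx S .
\end{equation}
Since $QQ^\top F=F$ and $\Phi\Phi^\top U=U$, it follows that
\[
  \widehat R=\widehat S^\top\widehat S\approx\widehat S^\top S
  \approx S^\top S=R .
\]
This bounds the first term in the theorem. By Lemma~\ref{lem:norm}, the
function $Z\mapsto r_{tt'}=u_t^\top u_{t'}$ is regular and its gradient has
norm at most $\Lambda$. The entries of $Z$ have variance $1/n$, so
\eqref{eq:poincare} gives $\var(r_{tt'})\le\E\Lambda/n\le C/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
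All four matrices have Frobenius norm at most $\Lambda$, so only the second
moments need to be bounded. Fix $s,t\in[T]$. On the $\cF_s$-measurable event
$\{\phi_s=0\}$, the vectors $h_s$, $q_s$ and the $s$-th row of $S$ vanish, and
there is no error.

On the complementary event, condition on $\cF_s$ and $Z^0=Z-h_s\phi_s^\top$,
and write $\E_s$ for the conditional expectation. By
Lemma~\ref{lem:cond}, $\phi_s$ and $Q_s^\perp$ are then fixed and
$h_s\sim\Nor(0,Q_s^\perp/n)$. The rank $m$ of $Q_s^\perp$ satisfies
$0\le n-m\le\min(n,T)$.

First, $n\|h_s\|^2$ is chi-square with $m$ degrees of freedom. By
\eqref{eq:qh},
\[
  \E_s\|q_s-h_s\|^2\le\E_s\big[(1-\|h_s\|^2)^2\big]
  =\frac{2m+(n-m)^2}{n^2}\le\frac{2+T}n .
\]
Taking expectations and summing over $s$ gives $Q\approx H$.

Second, $f_t$ is the value at $h_s$ of the map
$h\mapsto f_t(Z^0+h\phi_s^\top)$, which is regular by Lemma~\ref{lem:norm}.
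Lemma~\ref{lem:der} holds for all $a$ simultaneously, so it applies to
$a=\phi_s$. Thus this map is almost surely differentiable at $h_s$, with
Jacobian $N=N_t(\phi_s)$, and \eqref{eq:stein} gives
\[
  \E_s\Big[\Big(h_s^\top f_t-\frac1n\Tr(Q_s^\perp N)\Big)^2\Big]
  \le\frac{\E_s\Lambda}n .
\]
Moreover $|\Tr N-\Tr(Q_s^\perp N)|\le(n-m)\opn{N}\le\Lambda$. Since
$\phi_s^\top UL^\top e_t=(SL^\top)_{s,t}$, Lemma~\ref{lem:der} yields
\[
  \Big|\frac1n\Tr(Q_s^\perp N)-(SL^\top)_{s,t}\Big|\le\frac\Lambda n .
\]
The last two displays imply $\E[(h_s^\top f_t-(SL^\top)_{s,t})^2]\le C/n$.
Summing over $s$ and $t$ gives $H^\top F\approx SL^\top$.
\end{proof}

\section{Proof of Theorem~\ref{thm:debias}}\label{app:debias}
Let $a_j\in\R^d$ be the unit vector proportional to $(\Sigma^{-1/2}e_j,0)$.
Since $\|\Sigma^{-1/2}e_j\|^2\ge1/\lambda_{\max}(\Sigma)$,
\begin{equation}\label{eq:frame}
  \sum_{j=1}^pa_ja_j^\top\preceq\kappa I_d .
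\end{equation}
By \eqref{eq:uf} and the definition of $Z$, the statistic in \eqref{eq:sum} is
\begin{equation}\label{eq:stat}
  \frac{\sqrt n\,(\hb_j^{t,\mathrm{debias}}-b_j^*)}{\|\Sigma^{-1/2}e_j\|}
  =\sqrt n\,a_j^\top\big(Z^\top FW^\top-U\big)e_t .
\end{equation}

\subsection{A martingale representation}
Let $m_s=\E[U^\top\phi_s\mid\cF_s]$, and let $M\in\R^{T\times T}$ have rows
$m_s^\top$. By Lemma~\ref{lem:cond}(i), given $\cF_s$ the vector $\phi_s$ is
fixed and $Z$ has the law of $(Z-Z_s)+Q_s^\perp\widetilde Z\Phi_s^\perp$.
Lemma~\ref{lem:norm} and \eqref{eq:poincare}, applied in $\widetilde Z$, give
$\E\|U^\top\phi_s-m_s\|^2\le C/n$. Since $\opn{Z-Z_s}\le\opn{Z}$, integrating
the bound on $U$ over $\widetilde Z$ also gives $\|m_s\|\le\Lambda$. Together
with Theorem~\ref{thm:main}, this shows that
\begin{equation}\label{eq:M}
  M\approx S,\qquad M^\top M\approx R\approx\E R .
\end{equation}
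Let $K=[k_1,\dots,k_T]$. Summing \eqref{eq:split} over $s$ gives
$Z=H\Phi^\top+QK^\top+Z_{T+1}$, and $Z_{T+1}^\top F=0$. By \eqref{eq:factors}
and \eqref{eq:M},
\begin{equation}\label{eq:mart}
  Z^\top FW^\top=\Phi H^\top FW^\top+K\widehat S\approx\Phi S+KM=U+KM .
\end{equation}

\subsection{Proof of \texorpdfstring{\eqref{eq:sum}}{the sum bound}}
Let $\eta,\eta'\sim\Nor(0,I_T)$ be independent of each other and of $Z$. Define
\[
  \nu_{js}=1-\|q_s\|^2\|\Phi_{s+1}^\perp a_j\|^2\in[0,1],\qquad
  \xi_{js}=\sqrt n\,a_j^\top k_s+\sqrt{\nu_{js}}\,\eta_s,\qquad
  \omega_j=\sum_{s=1}^T\xi_{js}m_s .
\]
We claim that $\|m_s\|^2\sum_j\nu_{js}\le\Lambda$ almost surely. If $\phi_s=0$,
then $m_s=0$. If $q_s\ne0$, then
$\sum_j\nu_{js}=\sum_{l\le s}\sum_j(a_j^\top\phi_l)^2\le\kappa T$ by
\eqref{eq:frame}. In the remaining case $\phi_s\ne0$ and $h_s=0$. By
Lemma~\ref{lem:cond}(ii) this almost surely forces $Q_s^\perp=0$, so $n<T$ and
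$\sum_j\nu_{js}\le p\le\gamma T$. The claim follows, and hence
\[
  \sum_{j=1}^p\E\big\|\omega_j-\sqrt n\,M^\top K^\top a_j\big\|^2
  =\sum_{j,s}\E\big[\nu_{js}\|m_s\|^2\big]\le C .
\]
By \eqref{eq:frame} and \eqref{eq:mart}, we also have
$n\sum_j\E\|a_j^\top(Z^\top FW^\top-U-KM)\|^2\le C$. In view of
\eqref{eq:stat}, these two bounds prove \eqref{eq:sum}.

\subsection{Proof of \texorpdfstring{\eqref{eq:W2}}{the Wasserstein bound}}
Fix $j$, and let $\cG_s$ be generated by $\cF_s$ and $(\eta_l)_{l<s}$. Then
$m_s$ is $\cG_s$-measurable and $\xi_{js}$ is $\cG_{s+1}$-measurable. By
Lemma~\ref{lem:cond}(iii), $\xi_{js}\sim\Nor(0,1)$ given $\cG_s$. We use the
standard device of stopping a martingale and completing its covariance
\citep[see, e.g.,][]{BO,CMU}. With $\tau=n^{-1/3}$ and
$R_\tau=\E R+\tau I_T$, set
\[
  \iota_s=\mathbb I\Big\{\sum_{l\le s}m_lm_l^\top\preceq R_\tau\Big\},\qquad
  V=R_\tau-\sum_s\iota_sm_sm_s^\top,\qquad
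  \omega'=\sum_s\iota_s\xi_{js}m_s+V^{1/2}\eta' .
\]
Here $V\succeq0$ because $\iota_s$ is non-increasing in $s$. For
$\theta\in\R^T$, the variable $c_s=\iota_s\theta^\top m_s$ is bounded and
$\cG_s$-measurable. Integrating over $\eta'$ gives
\[
  \E e^{\mathrm i\theta^\top\omega'}
  =e^{-\theta^\top R_\tau\theta/2}\,
   \E\prod_{s=1}^Te^{\mathrm ic_s\xi_{js}+c_s^2/2}
  =e^{-\theta^\top R_\tau\theta/2},
\]
since the $s$-th factor has mean one given $\cG_s$. Thus
$\omega'\sim\Nor(0,R_\tau)$.

If $\iota_s=0$, then $M^\top M\not\preceq R_\tau$. Hence
$1-\iota_s\le\tau^{-2}\fn{M^\top M-\E R}^2$. By the orthogonality of martingale
increments, \eqref{eq:M} and \eqref{eq:mult},
\begin{align*}
  \E\|\omega_j-\omega'\|^2
  &=\sum_s\E\big[(1-\iota_s)\|m_s\|^2\big]+\E\Tr V\\
  &=2\sum_s\E\big[(1-\iota_s)\|m_s\|^2\big]+T\tau+\E\Tr(R-M^\top M)\\
  &\le C\big(\tau^{-2}n^{-1}+\tau+n^{-1/2}\big)\le Cn^{-1/3}.
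\end{align*}
Finally, adding an independent $\Nor(0,\tau I_T)$ vector shows that
$\mathsf W_2(\Nor(0,R_\tau),\Nor(0,\E R))\le\sqrt{T\tau}$. No constant depends
on $j$, so the triangle inequality proves \eqref{eq:W2}. \qed

\end{document}
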